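\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vi}{\mathbf{i}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\T}{^{\intercal}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}}

\begin{document}

\begin{center}
{\Large Sharp degree thresholds for certifying upper bounds\\ in E-optimal design with Gaussian data}
\end{center}
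\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how far below the semidefinite relaxation a polynomial certificate of given degree can bound the value of a random E-optimal design problem. An instance consists of $m=\lfloor n^\alpha\rfloor$ independent standard Gaussian experiments in $\R^n$ and a budget $\lfloor\beta n\rfloor$, with $\alpha,\beta>1$ fixed and $n\to\infty$. Let $\xi_1>\xi_2>\cdots$ be the smallest zeros of the orthogonal polynomials of the Marchenko--Pastur law. After division by $n$, the relaxation tends to $\xi_1$ and the optimum to $\lim_j\xi_j$. For $\xi_{j+1}<\zeta<\xi_j$, we prove that the least degree of a polynomial in the data certifying the bound $\zeta n$ is $n^{\delta}$ up to logarithmic factors, where
\[
\delta=\max\Big\{0,\ \min\Big\{1-\frac1{2j},\ \frac{(2j+1)\alpha-4}{2j-1}\Big\}\Big\}.
\]
The certificates are explicit. With high probability, they beat the relaxation by a constant factor in polynomial time when $\alpha<4/3$, and they come within any fixed relative error of the optimum in subexponential time for every $\alpha$. The lower bound is unconditional, but it concerns polynomial certificates and not arbitrary algorithms. The same exponents hold for D- and A-optimal design.
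\end{abstract}

\section{Introduction}

Given experiments $\va_1,\dots,\va_m\in\R^n$, stored as the rows of a matrix $A$, and a budget $N$, the E-optimal design problem reads
\begin{align}
\OPT(A)=\max\;&\lambda_{\min}(M(\vx)),\qquad M(\vx)=\sum_{i=1}^m x_i\va_i\va_i\T,\label{eq:problem}\\
\text{s.t. }&\textstyle\sum_i x_i=N,\quad \vx\in\{0,1\}^m.\nonumber
\end{align}
We call a feasible $\vx$ a \emph{design}. Relaxing to $\vx\in[0,1]^m$ gives a semidefinite program with value $\SDP(A)$.

Hendrych, Besan\c{c}on and Pokutta \cite{HBP} solve \eqref{eq:problem} by branch-and-bound with a smoothed relaxation. In their experiments, the optimal design is found early and the upper bound moves slowly, especially when the experiments are independent. The semidefinite relaxation is the tightest one they consider. They see little prospect of a tighter bound by factorization, and they name better upper bounds as a direction for future work. This leads to the question of the present paper: \emph{which bounds below $\SDP(A)$ can be certified on a typical instance, and at what cost?}

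We model independent experiments by a matrix $A$ with independent $\mathcal N(0,1)$ entries. Throughout,
\begin{equation}\label{eq:model}
m=\lfloor n^\alpha\rfloor,\qquad N=\lfloor\beta n\rfloor,\qquad \alpha,\beta>1\text{ fixed},\qquad n\to\infty .
\end{equation}
The smaller-budget instances of \cite{HBP} have the proportions $\alpha=2$, $\beta=1.5$. We measure cost in the refutation model of Kothari, Vempala, Wein and Xu \cite[Definition 2.11]{KVWX}.

\begin{definition}\label{def:cert}
A \emph{$\zeta$-certificate} is a sequence of real polynomials $f=f_n$ in the entries of $A$, defined for all large $n$, such that $f(A)\ge1$ for \emph{every} real matrix $A$ with $\OPT(A)\ge\zeta n$, and $\E f(A)^2\to0$ for Gaussian $A$.
\end{definition}

Thus $f(A)<1$ proves that $\OPT(A)<\zeta n$, and this proof is available for all but a vanishing fraction of the instances.

The answer to our question is a staircase. There are explicit numbers $\beta=\xi_1>\xi_2>\cdots$ with limit $\xi_\infty=(\sqrt\beta-1)^2$ such that $\SDP(A)/n\to\xi_1$ and $\OPT(A)/n\to\xi_\infty$ in probability. For $\xi_{j+1}<\zeta<\xi_j$, the least degree of a $\zeta$-certificate is $n^{\delta_j(\alpha)}$ up to logarithmic factors, where
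\begin{equation}\label{eq:delta}
\delta_j(\alpha)=\max\Big\{0,\ \min\Big\{1-\frac1{2j},\ \frac{(2j+1)\alpha-4}{2j-1}\Big\}\Big\}.
\end{equation}
\cref{tab:steps} lists the first steps.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$j$ & $1$ & $2$ & $3$ & $\cdots$ & $\to\infty$\\
\midrule
Bound $\xi_{j+1}$ & $0.68$ & $0.41$ & $0.29$ & $\cdots$ & $0.05$\\
Exponent $\delta_j(2)$ & $1/2$ & $3/4$ & $5/6$ & $\cdots$ & $1$\\
Exponent $\delta_j(1.2)$ & $0$ & $2/3$ & $5/6$ & $\cdots$ & $1$\\
\bottomrule
\end{tabular}
\caption{Degree exponent of a certificate for a bound slightly above $\xi_{j+1}n$ when $\beta=1.5$. The semidefinite bound is about $1.5n$.}
\label{tab:steps}
\end{table}

\cref{sec:moments} defines the numbers $\xi_j$ and relates them to spectral moments. \cref{sec:upper} constructs the certificates, and \cref{sec:lower} shows that their degree is optimal. \cref{sec:consequences} draws the consequences and treats other design criteria. All proofs are collected in \cref{app:proofs}.

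\paragraph{Contributions}
In the Gaussian model \eqref{eq:model}, we give a hierarchy of valid upper bounds that converges to the optimum, each level of which runs in subexponential time (\cref{thm:upper}). For $\alpha<4/3$, its first level runs in polynomial time and lowers the bound from $\xi_1n$ to about $\xi_2n$. We prove a matching lower bound on the degree of certificates at every level and for every $\alpha>1$ (\cref{thm:lower}). In particular, for $\alpha>4/3$ no certificate of degree $n^{o(1)}$ improves the semidefinite bound by a constant factor, and for $\alpha=2$ such an improvement needs degree $\Omega(\sqrt n)$.

\paragraph{Related work}
The known guarantees for \eqref{eq:problem} concern worst-case instances. They include rounding algorithms \cite{ALSW,LWZ}, integrality gaps \cite{NST} and hardness under partition constraints \cite{BX}. The quotient $\xi_\infty/\xi_1$ is the limit of the rounding ratio $(1-\sqrt{(n-1)/N})^2$ that Lau, Wang and Zhou \cite{LWZ} prove when repetitions are allowed. Dong and Rudelson \cite{DR} study when a random frame contains a well-conditioned basis, which is a question of existence and not of certification.

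The closest result we know concerns the restricted isometry property of Gaussian matrices. Koiran and Zouzias \cite{KZ} certify it by inspecting small submatrices, and Ding, Kunisky, Wein and Bandeira \cite{DKWB} prove a matching low-degree lower bound. There one certifies that every submatrix is well conditioned, and a single planted sparse vector is the obstruction. Here one certifies that \emph{no} submatrix is well conditioned, and the obstruction has to move a constant fraction of the spectrum.

Several of our tools are borrowed. The matrices in \cref{sec:upper} are a variant of Kikuchi matrices \cite{WEM}. The trade-off they achieve is known for tensors with independent entries \cite{RRS,BGL}, as is the Cauchy--Schwarz step for odd orders \cite{HSS}. Our tensors have $m^r$ entries built from only $mn$ random variables, so they need a different analysis. The lower bound follows the strategy of quiet planting \cite{BKW,KVWX}. Gauss quadrature was used for moment matching in \cite{DKS}, and invariant theory for low-degree bounds in \cite{KMW}. \cref{lem:coeff} is a weighted form of the recursion behind Weingarten calculus \cite{CM}. Low-degree lower bounds are commonly read as evidence of computational hardness, but that inference has counterexamples \cite{BHJK}, and we do not use it.

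\subsection*{Notation}
We write $[m]=\{1,\dots,m\}$, $\norm{\cdot}$ for the Euclidean norm of a vector or tensor and the operator norm of a matrix, and $\norm{\cdot}_F$ for the Frobenius norm. For random $X$, we set $\norm{X}_{L^q}=(\E\norm{X}^q)^{1/q}$. Positive constants $c,C$ may depend on the fixed parameters and may change between lines. The relation $X\lesssim Y$ means $X\le Y(\log n)^{C}$ for large $n$. We reserve $k=2j+1$. Running times count arithmetic operations.

\section{Moment bounds for the minimum eigenvalue}\label{sec:moments}

The normalized spectral moments of a design are $\tau_r(\vx)=n^{-r-1}\Tr M(\vx)^r$. For a fixed design and Gaussian $A$, they converge in every $L^q$ to the moments $\mu_r$ of the Marchenko--Pastur law $\nu_\infty$, which is supported on $[(\sqrt\beta-1)^2,(\sqrt\beta+1)^2]$; see \cite{BS}. The monic orthogonal polynomials of this law are
\[
P_0=1,\qquad P_1=t-\beta,\qquad P_{j+1}=(t-\beta-1)P_j-\beta P_{j-1}.
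\]
Let $\xi_j$ be the smallest zero of $P_j$. For example, $\xi_1=\beta$ and $\xi_2=\beta+\frac12-\sqrt{\beta+1/4}$. Let $\nu_j$ be the $j$-point Gauss rule, that is, the probability measure on the zeros of $P_j$ with moments $\mu_1,\dots,\mu_{2j-1}$.

The following lemma adapts classical facts on quadrature \cite{GM}. Roughly, $2j-1$ moments force an eigenvalue down to $\xi_j$, and $2j$ moments force nothing more.

\begin{lemma}[Quadrature]\label{lem:quad}
The sequence $\xi_j$ is strictly decreasing, and $\xi_j-\xi_\infty=\Theta(j^{-2})$.
\begin{enumerate}
\item[(a)] If $\zeta>\xi_j$, there is $\varepsilon>0$ such that no probability measure on $[\zeta,\infty)$ has its first $2j-1$ moments within $\varepsilon$ of $\mu_1,\dots,\mu_{2j-1}$.
\item[(b)] If $0<\zeta<\xi_j$, there are $\varepsilon>0$ and $t_{\max}$ with the following property. For all large $n$ and all $y_1,\dots,y_{2j}$ with $|y_r-\mu_r|\le\varepsilon$, there exist $\theta_1,\dots,\theta_n\in[\zeta,t_{\max}]$ with $\frac1n\sum_i\theta_i^r=y_r$ for all $r\le2j$.
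\end{enumerate}
\end{lemma}

We work with centered versions of the moments. The \emph{Wick ordering} of a polynomial $P$ is $\wick{P}\,(A)=\E_ZP(A+\im Z)$, where $Z$ is a standard Gaussian matrix and $\im^2=-1$. For $\vi\in[m]^r$, with $i_{r+1}=i_1$, define
\[
t(\vi)=n^{-r}\prod_{l=1}^r\langle\va_{i_l},\va_{i_{l+1}}\rangle,\qquad
F_r(\vx)=\sum_{\vi\in[m]^r}\wick{t(\vi)}\,x_{i_1}\cdots x_{i_r}=n\,\wick{\tau_r(\vx)}.
\]

\begin{lemma}[Centered moments]\label{lem:wick}
For each $r\geq1$ there is a polynomial $\Psi_r$, depending only on $r$, such that for every $A$ and every design,
\[
F_r(\vx)/n=\tau_r(\vx)+\Psi_r\big(\tau_1(\vx),\dots,\tau_{r-1}(\vx),N/n,1/n\big).
\]
Moreover, $\mu_r+\Psi_r(\mu_1,\dots,\mu_{r-1},\beta,0)=0$.
\end{lemma}

By these two lemmas, any bound $\zeta>\xi_{j+1}$ follows once we certify that
\begin{equation}\label{eq:goal}
\max_{\vx\text{ design}}|F_r(\vx)|=o(n)\qquad\text{for all } r\le k=2j+1 .
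\end{equation}

\section{Certifying the moments of all designs}\label{sec:upper}

We use two tests, each with a level $d\ge1$. The first evaluates $F_r$ on the indicator vectors $\mathbf 1_T$ of all sets with $|T|\le kd$ and extrapolates to sets of size $N$. It is the better test when $m$ is large.

The second test is spectral. Let $B_i$ be the $0/1$ matrix whose rows are indexed by the $d$-subsets of $[m]$ and whose columns are indexed by the $(d-1)$-subsets, with a one in position $(T\cup\{i\},T)$ for each $T\not\ni i$. For a tuple $\vi$ of even length, put
\[
B(\vi)=B_{i_1}\otimes B_{i_2}\T\otimes B_{i_3}\otimes B_{i_4}\T\otimes\cdots,
\]
with $B(\emptyset)=1$. The alternation of the factors is what makes our analysis work. Define
\[
H_r=\begin{cases}
\displaystyle\sum_{\vi\in[m]^r}\wick{t(\vi)}\;B(\vi), & r\text{ even},\\[4mm]
\displaystyle\sum_{\vi,\vi'\in[m]^{r-1}}\ \sum_{h=1}^m\wick{t(\vi,h)\,t(\vi',h)}\;B(\vi)\otimes B(\vi'), & r\text{ odd}.
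\end{cases}
\]

\begin{lemma}[Norm bounds]\label{lem:norm}
Let $r\le k$, $1\le d\le n$, and let $q$ be an integer with $d\log m\le q\le Cd\log m$. For Gaussian $A$:
\begin{enumerate}
\item[(a)] if $|T|\le kd$, then $\norm{F_r(\mathbf 1_T)}_{L^{2q}}\lesssim\sqrt d\,(d/n)^{r/2}$;
\item[(b)] if $md\le n^2$ and $r$ is even, then $\norm{H_r}_{L^{2q}}\lesssim\sqrt d\,(\sqrt{md}/n)^{r/2}$;
\item[(c)] if $md\le n^2$ and $r$ is odd, then $\norm{H_r}_{L^{2q}}\lesssim(\sqrt{md}/n)^{r}$.
\end{enumerate}
\end{lemma}

The first test succeeds when $d\,(n/d)^k\ll n^2$, and the second when $d\,(m/d)^{k/2}\ll n^2$. These two conditions give the two terms of the minimum in \eqref{eq:delta}.

\begin{theorem}[Certificates]\label{thm:upper}
Assume \eqref{eq:model}. Fix $j\ge1$ and $\zeta>\xi_{j+1}$, and let $\delta=\delta_j(\alpha)$. There is a $\zeta$-certificate of degree at most $n^\delta(\log n)^C$. For large $n$, there is also a deterministic test with running time $\exp(n^\delta(\log n)^C)$ that accepts only matrices with $\OPT(A)<\zeta n$ and accepts a Gaussian matrix with probability $1-o(1)$. If $j=1$ and $\alpha<4/3$, the test runs in polynomial time.
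\end{theorem}

In the polynomial case we have $d=1$, and the main work is one norm computation for the $m^2\times m^2$ matrix $H_3$.

\section{Lower bound on the degree}\label{sec:lower}

\begin{theorem}[Optimality of the degree]\label{thm:lower}
Assume \eqref{eq:model}. Fix $j\ge1$ and $0<\zeta<\xi_j$. There is $c>0$ such that the following holds for large $n$. If a polynomial $f$ of degree at most $c\,n^{\delta_j(\alpha)}$ satisfies $f(A)\ge1$ whenever $\OPT(A)\ge\zeta n$, then $\E f(A)^2\ge1/2$ for Gaussian $A$.
\end{theorem}

The proof hides a good design in a Gaussian matrix. Its spectrum comes from \cref{lem:quad}(b), so that the first $2j$ moments do not reveal it. To reach the second term in \eqref{eq:delta}, we embed the design in a larger block of rows whose total information matrix is exactly Wishart.

Let $L$ be a large constant integer and $p=LN$. Let $Q\in\R^{p\times p}$ be the projection onto the first $N$ coordinates, and let $\Delta=Q-I/L$, which has trace zero. A \emph{frame} is a matrix $W\in\R^{p\times n}$ with $W\T W=I$. Let $G,Z$ be independent standard Gaussian $p\times n$ matrices, and put
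\[
|G|=(G\T G)^{1/2},\qquad Y=W|G|+\im Z .
\]
For a word $w=(D_1,\dots,D_{|w|})$ with letters in $\{I,\Delta\}$, let $h(w)$ be the number of letters $\Delta$, and set
\[
z_w=n^{-|w|}\Tr\prod_{l=1}^{|w|}Y\T D_lY,\qquad\varphi_w(W)=\E_{G,Z}\,z_w .
\]
Transposes are taken without complex conjugation. For a general frame, $\varphi_w(W)$ can be of order $n$.

\begin{lemma}[A quiet frame]\label{lem:frame}
Let $0<\zeta'<\xi_j$ and let $L$ be sufficiently large. For all large $n$ there is a frame $W$ such that $\lambda_{\min}(W\T QW)\ge\zeta'n/p$, and $|\varphi_w(W)|\le C^{|w|}$ for all words with $1\le|w|\le n$ and $h(w)\le2j$.
\end{lemma}

The planted distribution $\mathbb P$ is defined from this frame. Draw $O\in\mathrm O(N)\times\mathrm O(p-N)$ and $R\in\mathrm O(n)$ from Haar measure, and draw a uniform injection $\iota:[p]\to[m]$, all independently of each other and of $G$. Place the rows of $OW|G|R$ at the positions $\iota(1),\dots,\iota(p)$, and fill the other rows with independent standard Gaussian vectors. We show that polynomials of low degree cannot separate $\mathbb P$ from the Gaussian law.

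\section{Consequences and other design criteria}\label{sec:consequences}

\begin{corollary}[The staircase]\label{cor:stairs}
In the Gaussian model \eqref{eq:model}, $\SDP(A)/n\to\xi_1$ and $\OPT(A)/n\to\xi_\infty$ in probability. For $\xi_{j+1}<\zeta<\xi_j$, the least degree of a $\zeta$-certificate lies between $c\,n^{\delta_j(\alpha)}$ and $n^{\delta_j(\alpha)}(\log n)^C$. For small fixed $\varepsilon>0$, the least degree of a $(\xi_\infty+\varepsilon)$-certificate is $n^{1-\Theta(\sqrt\varepsilon)}$.
\end{corollary}

In particular, the infimum of all $\zeta$ that have a certificate of polylogarithmic degree is $\xi_2$ when $\alpha\le4/3$. When $\alpha>4/3$, no $\zeta<\xi_1$ has one.

The Gauss rules also govern the other classical criteria. For a probability measure $\nu$ on $(0,\infty)$, let
\[
\Phi_D(\nu)=\exp\int\log t\,d\nu,\qquad\Phi_A(\nu)=\Big(\int t^{-1}d\nu\Big)^{-1}.
\]

\begin{corollary}[D- and A-optimal design]\label{cor:DA}
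Replace $\lambda_{\min}(M)$ in \eqref{eq:problem} by $\det(M)^{1/n}$ or by $n/\Tr M^{-1}$, with value zero for singular $M$. Then \cref{thm:upper,thm:lower} hold with the same exponents, and with $\xi_j$ replaced by the strictly decreasing sequence $\Phi_D(\nu_j)$ or $\Phi_A(\nu_j)$, respectively.
\end{corollary}

\section{Conclusion}

For Gaussian experiments and a budget proportional to the dimension, the bound that a polynomial certificate can prove is set by the number of spectral moments that its degree can control. The semidefinite bound uses one moment. Three moments are available in polynomial time when $m\le n^{4/3-\varepsilon}$, while five always need polynomially large degree.

The results are asymptotic, and we make no claim about running times at the sizes tested in \cite{HBP}. They do not cover correlated experiments or budgets of order $n\log n$, and they do not determine the exponent at the points $\zeta=\xi_j$ themselves. It also remains open whether the sum-of-squares hierarchy has the same thresholds.

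\appendix

\section{Proofs of the main results}\label{app:proofs}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] For $s\ge n$ and $t\geq0$, the largest singular value of a standard Gaussian $s\times n$ matrix exceeds $\sqrt s+\sqrt n+t$ with probability at most $e^{-t^2/2}$. The smallest is below $\sqrt s-\sqrt n-t$ with probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{DS}.
\item[(F2)] A locally Lipschitz function $g$ of a standard Gaussian vector satisfies $\norm{g-\E g}_{L^q}\le C\sqrt q\,\norm{\nabla g}_{L^q}$ for $q\ge2$ \cite{Pis}. A polynomial $g$ satisfies $\norm{g}_{L^4}^2\le3^{\deg g}\norm{g}_{L^2}^2$ \cite{Jan}.
\item[(F3)] The $\mathrm O(n)$-invariant tensors in $(\R^n)^{\otimes2d}$ are spanned by the tensors $g_\sigma$, where $\sigma$ is a pairing of $[2d]$ and $g_\sigma$ has an identity matrix on each pair. There are no nonzero invariant tensors of odd order \cite{GW}.
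\item[(F4)] The union of two pairings $\sigma,\sigma'$ of $[2q]$ splits into alternating cycles, called \emph{loops}. Their number $\ell(\sigma,\sigma')\le q$ satisfies $\sum_{\sigma'}t^{\ell(\sigma,\sigma')}=t(t+2)\cdots(t+2q-2)\le(t+2q)^q$ for $t>0$.
\end{enumerate}

\subsection*{Moments}

\cref{lem:quad} describes what finitely many moments imply about the smallest eigenvalue.

\begin{proof}[Proof of \cref{lem:quad}]
Let $J_j$ be the $j\times j$ symmetric tridiagonal matrix with diagonal $(\beta,\beta+1,\dots,\beta+1)$ and off-diagonal entries $\sqrt\beta$. Its characteristic polynomial is $P_j$, and its spectral measure at $e_1$ is $\nu_j$. Strict interlacing gives $\xi_{j+1}<\xi_j$. Replacing the first diagonal entry by $\beta+1-\sqrt\beta$ or by $\beta+1$ gives matrices with explicit spectra, and hence
\[
\beta+1-2\sqrt\beta\cos\frac{\pi}{2j+1}\le\xi_j\le\beta+1-2\sqrt\beta\cos\frac{\pi}{j+1}.
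\]

(a) Put $u=P_j/(t-\xi_j)$. The polynomial $(t-\zeta)u^2$ has degree $2j-1$ and is nonnegative on $[\zeta,\infty)$. Since $\int P_ju\,d\nu_\infty=0$, its integral against $\nu_\infty$ equals $(\xi_j-\zeta)\int u^2d\nu_\infty<0$. The integral stays negative under a small change of the moments.

(b) Let $\nu^{(s)}$ be the spectral measure at $e_1$ of $J_{j+1}+s\,e_{j+1}e_{j+1}\T$. It has $j+1$ distinct atoms. Its first $2j$ moments are $\mu_1,\dots,\mu_{2j}$, because the last diagonal entry first affects the moment of order $2j+1$. As $s\to\infty$, the Schur complement of that entry shows that $\nu^{(s)}\to\nu_j$ weakly and that the smallest atom tends to $\xi_j$. Fix $s$ and $t_{\max}$ so that all atoms lie in $(\zeta,t_{\max})$.

A nonzero polynomial of degree at most $2j$ that is nonnegative on $[\zeta,t_{\max}]$ cannot vanish at $j+1$ interior points. Hence $(\mu_1,\dots,\mu_{2j})$ is an interior point of the convex hull of $\{(t,\dots,t^{2j}):t\in[\zeta,t_{\max}]\}$. It is therefore the moment vector of a finitely supported probability measure $\nu$ on this interval that gives positive weights $w_i$ to $2j$ distinct interior points $t_i$.

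The Jacobian of the moments with respect to these points is $(rw_it_i^{r-1})_{r,i}$, which is nonsingular. By the implicit function theorem, for all weights close to those of $\nu$ and all $y$ close to $\mu$, a small move of the $t_i$ gives exactly the moments $y$. For large $n$, we may take the weights to be multiples of $1/n$.
\end{proof}

\cref{lem:wick} follows from a rule for contracting traces, which we use again below.

\begin{proof}[Proof of \cref{lem:wick}]
Put $V=A/\sqrt n$ and $X=\Diag(\vx)$. A \emph{ring} is a trace $\Tr\prod_lV\T D_lV$ with diagonal matrices $D_l$. Its factors $V$ are joined alternately by column links and by row links carrying the $D_l$.

By Wick's formula, the Wick ordering of a product of rings is a sum over the partial pairings of its factors $V$. Each pair $V_{is},V_{i's'}$ is \emph{contracted}, that is, replaced by $-\delta_{ii'}\delta_{ss'}/n$. A contraction deletes two factors, joins their row links and joins their column links. If the factors lie in different rings, these merge into one. Otherwise, their ring becomes one or two rings. Here we count a closed column link as a ring of value $n$, and a closed row link as a ring whose value is the trace of the product of its diagonal matrices.

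Apply this to $\Tr(V\T XV)^r$ and use $X^2=X$. A term with $s\ge1$ contractions is $(-1/n)^s$ times a product of at most $s+1$ rings. Each ring equals $n$, $N$, or $n\tau_{r'}$ with $r'<r$. This gives $\Psi_r$.

For Gaussian $A$, the law of $A+\im Z$ is invariant under multiplication by complex numbers of modulus one, so $\E F_r(\vx)=0$. Taking expectations for a fixed design and letting $n\to\infty$ proves the second claim.
\end{proof}

\subsection*{Certificates}

\cref{lem:norm} is proved by the trace method after decoupling.

\begin{proof}[Proof of \cref{lem:norm}]
\emph{Decoupling.} Let $P(A)=\Lambda(A,\dots,A)$, where $\Lambda$ is a matrix-valued $s$-linear map. Let $A_1,\dots,A_s$ be independent standard Gaussian matrices and $A=s^{-1/2}\sum_lA_l$. The matrices $\sqrt sA_l-A$ are independent of $A$, and corresponding entries of two different ones have covariance $-1$. Wick's formula therefore gives
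\[
\wick{P}\,(A)=s^{s/2}\,\E[\Lambda(A_1,\dots,A_s)\mid A].
\]
By Jensen's inequality, at the cost of a constant factor in $L^{2q}$ we may replace $\wick{t(\vi)}$ by
\[
n^{-r}\prod_{l=1}^r\big\langle \mathbf g'^{(l)}_{i_l},\mathbf g^{(l+1)}_{i_{l+1}}\big\rangle ,
\]
where all $\mathbf g^{(l)}_i,\mathbf g'^{(l)}_i$ are independent standard Gaussian vectors and $l$ is read modulo $r$. Likewise, we may replace $\wick{t(\vi,h)t(\vi',h)}$ by a product of two such expressions built from independent families.

Consider the expectation of a product of $2q$ decoupled entries. Wick's formula assigns a pairing $\sigma_l$ of $[2q]$ to $\mathbf g^{(l)}$ and a pairing $\sigma_l'$ to $\mathbf g'^{(l)}$. The inner products contribute $\prod_ln^{\ell(\sigma_l',\sigma_{l+1})}$. The $2q$ values of the index $i_l$ must be constant on each loop of $\sigma_l\cup\sigma'_l$.

We sum over the pairings with the following rule. Suppose that a pairing is attached to each vertex of a connected multigraph, and a weight $t_e\ge1$ to each edge $e$. Let $\ell_e$ be the number of loops of the two pairings at the ends of $e$. Then
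\begin{equation}\label{eq:tree}
\sum_{\text{pairings}}\ \prod_et_e^{\ell_e}\le(2q)^q\prod_e(t_e+2q)^q .
\end{equation}
To see this, bound the factor of each edge outside a spanning tree by $t_e^q$, and remove the leaves of the tree one at a time using (F4).

(a) The sum over the values of $i_l$ contributes $|T|^{\ell(\sigma_l,\sigma_l')}$. By \eqref{eq:tree}, the decoupled $2q$-th moment is at most $n^{-2qr}(2q)^q(|T|+2q)^{qr}(n+2q)^{qr}$, which proves (a).

\emph{Parity counts.} For a pairing $\sigma$, let $o(\sigma)$ and $e(\sigma)$ count the pairs whose larger element is odd and even, respectively. Thus $o(\sigma)+e(\sigma)=q$. The largest element of a loop of $\sigma\cup\sigma'$ is the larger element of a pair in both pairings. So at most $\min\{o(\sigma),o(\sigma')\}$ loops have an odd maximum, and at most $\min\{e(\sigma),e(\sigma')\}$ have an even maximum. It follows that
\begin{equation}\label{eq:parity}
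\ell(\sigma,\sigma')\le o(\sigma)+e(\sigma')\le2q-\ell(\sigma,\sigma'),
\end{equation}
where the second inequality is the first with $\sigma$ and $\sigma'$ exchanged.

(b) Put $\kappa=m/d$. We bound $\E\Tr(HH\T)^q$ for the decoupled version $H$ of $H_r$. For fixed pairings, the trace factorizes over the $r$ tensor factors. For odd $l$, factor $l$ contributes
\[
\sum\Tr\big(B_{h_1}B_{h_2}\T\cdots B_{h_{2q-1}}B_{h_{2q}}\T\big),
\]
summed over all $(h_1,\dots,h_{2q})$ that are constant on the loops of $\sigma_l\cup\sigma_l'$. This sum counts closed walks on subsets of $[m]$. Choose the starting set in at most $m^d$ ways and apply the matrices from right to left. Each loop is first met at its maximum. If the maximum is even, an element of the current set is removed, which leaves at most $d$ choices for the index. If it is odd, there are at most $m$ choices. The contribution is thus at most
\begin{equation}\label{eq:slot}
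m^d\,d^{\ell(\sigma_l,\sigma_l')}\,\kappa^{o(\sigma_l)/2}\,\kappa^{o(\sigma'_l)/2}.
\end{equation}
For even $l$, the same bound holds with $e$ in place of $o$.

Since $r$ is even, one of the pairings $\sigma'_l,\sigma_{l+1}$ appears with $o$ and the other with $e$, for every $l$. By \eqref{eq:parity}, their two powers of $\kappa$ and the factor $n^{\ell(\sigma'_l,\sigma_{l+1})}$ have product at most
\begin{equation}\label{eq:link}
\kappa^q\,(n/\sqrt\kappa)^{\ell(\sigma_l',\sigma_{l+1})}.
\end{equation}
The hypothesis $md\le n^2$ says that $n/\sqrt\kappa\ge d$. Apply \eqref{eq:tree} to the cycle with $r$ edges of weight $d$ and $r$ edges of weight $n/\sqrt\kappa$. Since $m^{d/q}=O(1)$ and $q\lesssim d$, we obtain
\[
\norm{H_r}_{L^{2q}}\lesssim n^{-r}\sqrt d\;d^{r/2}\,(n\sqrt\kappa)^{r/2}=\sqrt d\,(\sqrt{md}/n)^{r/2}.
\]

(c) There are now two families of pairings, $\sigma_l,\sigma'_l$ and $\tilde\sigma_l,\tilde\sigma'_l$. In each family, the positions $l<r$ contribute as in \eqref{eq:slot}. The shared index $h$ contributes $m^s$, where $s$ is the number of components of $\sigma_r\cup\sigma'_r\cup\tilde\sigma_r\cup\tilde\sigma'_r$. This number is at most the number of loops of any two of the four pairings. Writing $m^s=d^s\kappa^{s/2}\kappa^{s/2}$ and using \eqref{eq:parity}, we get
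\[
m^s\le d^{\ell(\sigma_r,\tilde\sigma_r)}\,\kappa^{(o(\sigma_r)+e(\sigma'_r))/2}\,\kappa^{(o(\tilde\sigma_r)+e(\tilde\sigma'_r))/2}.
\]
Since $r$ is odd, one of $\sigma'_l,\sigma_{l+1}$ again appears with $o$ and the other with $e$, for every $l$ and in both families. So \eqref{eq:link} applies. The resulting graph consists of two paths joined by the edge $\sigma_r\tilde\sigma_r$. It has $2r-1$ edges of weight $d$ and $2r$ edges of weight $n/\sqrt\kappa$. By \eqref{eq:tree},
\[
\norm{H_r}_{L^{2q}}\lesssim n^{-2r}\sqrt d\;d^{(2r-1)/2}(n\sqrt\kappa)^r=(\sqrt{md}/n)^r.\qedhere
\]
\end{proof}

For odd $r$, the matrix $H_r$ controls the quantity
\[
\Gamma_r(\vx)=\sum_{h=1}^m\wick{S_h(\vx)^2},\qquad S_h(\vx)=n^{-r}\va_h\T M(\vx)^{r-1}\va_h .
\]
The next lemma is deterministic and passes from $\Gamma_r$ to $F_r$.

\begin{lemma}\label{lem:odd}
Suppose that $\norm A^2\lesssim m$ and $\max_h\norm{\va_h}^2\lesssim n$. Then for odd $r\le k$ and every design,
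\[
\Big(\frac{F_r(\vx)}n\Big)^2\lesssim\frac{|\Gamma_r(\vx)|}n+\frac{(m/n)^{k-1}}n\,\big(1+\tau_r(\vx)\big).
\]
\end{lemma}

\begin{proof}
Since $F_r=\sum_hx_h\wick{S_h}$, Cauchy--Schwarz gives $F_r^2\le N\sum_h(\wick{S_h})^2$. In the language of the proof of \cref{lem:wick}, $S_h$ is a ring with one row link $e_he_h\T$ and $r-1$ row links $X$. The difference $\wick{S_h^2}-(\wick{S_h})^2$ is the sum over those partial pairings of two such rings that contain a pair between the rings. Contracting that pair first, we see that a term with $s$ contractions is $\pm n^{-s}$ times a product of at most $s$ rings.

Put $K=I+M(\vx)/n$, $\vv_h=\va_h/\sqrt n$ and $\chi_u=\frac1n\Tr K^u$. A ring without $e_he_h\T$ has value at most $\beta n\chi_u$ for some $u\geq0$. At least one ring contains $e_he_h\T$, and all such rings together are bounded by a product of at most two factors $\vv_h\T K^u\vv_h$. The exponents $u$ in a term sum to at most $2r-2$, the number of links $X$.

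Chebyshev's sum inequality gives $\chi_u\chi_{u'}\le\chi_{u+u'}$ and $(\vv\T K^u\vv)(\vv\T K^{u'}\vv)\le\norm\vv^2\,\vv\T K^{u+u'}\vv$. Hence each term has absolute value
\[
\lesssim n^{-1}(1+\vv_h\T K^u\vv_h)\,\chi_{2r-2-u}
\]
for some $u\le2r-2$ that does not depend on $h$. As $\sum_h\vv_h\T K^u\vv_h\le\norm A^2\chi_u$, we conclude that
\[
\Big|\Gamma_r-\sum_h(\wick{S_h})^2\Big|\lesssim\frac mn\,\chi_{2r-2}.
\]
For $r=1$ we have $\chi_0=1$. For $r\ge3$ we have $\chi_{2r-2}\le\norm K^{r-2}\chi_r\lesssim(m/n)^{r-2}(1+\tau_r)$. The claim follows in both cases.
\end{proof}

\cref{thm:upper} assembles these estimates into one norm test.

\begin{proof}[Proof of \cref{thm:upper}]
We construct a block-diagonal matrix $\mathcal H(A)$ with $m^{O(d)}$ rows and columns, where $d\lesssim n^\delta$. Its entries are polynomials of degree at most $4k$, each computable in polynomial time. It has two properties:
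\begin{enumerate}
\item[(i)] condition \eqref{eq:goal} holds uniformly over all $A$ with $\norm{\mathcal H(A)}<1$;
\item[(ii)] for Gaussian $A$ and $q$ as in \cref{lem:norm}, all blocks have $L^{2q}$ norm $o(1)$, uniformly.
\end{enumerate}

These properties imply the theorem. Suppose that $\norm{\mathcal H(A)}<1$. By (i), \cref{lem:wick} and induction on $r$, every design has $\tau_r=\mu_r+o(1)$ for $r\le2j+1$. Then \cref{lem:quad}(a), applied with $j+1$, gives $\OPT(A)<\zeta n$ for large $n$. Choose $q=\lceil Cd\log m\rceil$ so that $\mathcal H$ has at most $e^q$ rows, and put $f=\Tr(\mathcal H\mathcal H\T)^q$. Then $f<1$ implies $\norm{\mathcal H}<1$. Property (ii), applied with $2q$, gives $\norm f_{L^2}\le e^q\,o(1)^{2q}\to0$. Thus $f$ is a $\zeta$-certificate of degree $O(d\log m)$. The test checks $\mathcal H\mathcal H\T\prec I$ by Gaussian elimination, in time $m^{O(d)}$.

In the two constructions below, $C_0$ is a sufficiently large constant.

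\emph{Case 1: $\alpha\ge1+1/(2j)$.} Here $\delta=(k-2)/(k-1)$. Let $d=\lceil n^\delta(\log n)^{C_0}\rceil$. The blocks are the scalars
\[
\frac{\log n}n\,(N/d)^r\,F_r(\mathbf 1_T),\qquad r\le k,\quad|T|\le kd .
\]
By \cref{lem:norm}(a), their norms are $\lesssim\sqrt d\,(n/d)^{k/2}/n=(n^{k-2}/d^{k-1})^{1/2}$. This gives (ii).

For (i), fix a design $\vx$, and let $g(s)$ be the average of $F_r(\mathbf 1_T)$ over the $s$-subsets $T$ of its support. A tuple with $v$ distinct entries from the support lies in $T$ with probability $\binom sv/\binom Nv$. So $g$ is a polynomial in $s$ of degree at most $r$. Lagrange interpolation at $0,d,\dots,rd$ gives
\[
|F_r(\vx)|=|g(N)|\le C(N/d)^r\max_{0\le l\le r}|g(ld)|\le Cn/\log n .
\]

\emph{Case 2: $\alpha<1+1/(2j)$.} Let $d=\lceil(m^k/n^4)^{1/(k-2)}(\log n)^{C_0}\rceil$. Then $d\lesssim n^\delta$, and $d=1$ for large $n$ if $j=1$ and $\alpha<4/3$. The case assumption gives $\alpha+\delta<2$, so $md\le n^2$ and $d=o(n)$. It also gives $(m/n)^{k-1}\le n^{1-c}$. Put $\eta=\sqrt{d(N-d+1)}/N$, so that $\eta^2=\Theta(d/n)$. The blocks are $A/(\sqrt m\log n)$, the vectors $\va_h/(\sqrt n\log n)$, and for $r\le k$ the matrices
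\[
\frac{\log n}{n\,\eta^{r}}H_r\quad(r\text{ even}),\qquad\frac{\log n}{n\,\eta^{2r-2}}H_r\quad(r\text{ odd}).
\]
By \cref{lem:norm}, the last two kinds have norms $\lesssim\sqrt d\,(m/d)^{k/4}/n$ and $\lesssim d\,(m/d)^{k/2}/n^2$, respectively. Our choice of $d$ and (F1) now give (ii).

For (i), fix a design $\vx$. Let $\mathbf u$ and $\mathbf u'$ be the unit vectors proportional to the indicators of the $d$-subsets and the $(d-1)$-subsets of its support. Counting gives $\mathbf u\T B_i\mathbf u'=\eta x_i$. Evaluating $H_r$ between tensor products of $\mathbf u$ and $\mathbf u'$ yields $\eta^rF_r(\vx)$ for even $r$ and $\eta^{2r-2}\Gamma_r(\vx)$ for odd $r$. Hence $\norm{\mathcal H}<1$ implies $|F_r|\le n/\log n$ for even $r$ and $|\Gamma_r|\le n/\log n$ for odd $r$.

We treat odd $r$ by induction. If $F_{r'}=o(n)$ for all $r'<r$, then $\tau_r=\mu_r+F_r/n+o(1)$ by \cref{lem:wick}. So \cref{lem:odd} gives $(F_r/n)^2\lesssim|\Gamma_r|/n+n^{-c}(1+|F_r|/n)$. The coefficient of $|\Gamma_r|/n$ in its proof is just $N/n\le\beta$, with no logarithmic factor. Therefore $(F_r/n)^2\le o(1)(1+|F_r|/n)$, and $F_r=o(n)$.
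\end{proof}

\subsection*{The lower bound}

We first record two estimates on $z_w$. Since $\norm{\Delta}\le1$ and $Y$ has rank at most $n$,
\[
|z_w|\le n\,(\norm Y/\sqrt n)^{2|w|},\qquad\norm{\nabla_Yz_w}_F\le2|w|\,(\norm Y/\sqrt n)^{2|w|-1}.
\]
By (F1), $\norm Y_{L^{4n}}\le C\sqrt n$. The map $G\mapsto|G|$ is $\sqrt2$-Lipschitz in the Frobenius norm \cite{AY}. Applying (F2) to the real and imaginary parts of $z_w$, we get for every frame and $1\le|w|\le d\le n$ that
\begin{equation}\label{eq:z}
\norm{z_w}_{L^{2d/|w|}}\le C^{|w|}n,\qquad\norm{z_w-\varphi_w(W)}_{L^{2d/|w|}}\le C^{|w|}\sqrt d .
\end{equation}

\cref{lem:frame} is proved by copying the first moments of a typical random frame.

\begin{proof}[Proof of \cref{lem:frame}]
\emph{Step 1: $\varphi_w(W)$ depends on $W$ only through $\Tr(W\T QW)^r$ for $r\le h(w)$.}
Replace $\Delta$ by a variable symmetric matrix $\Sigma$. The resulting function $\varphi_w(W;\Sigma)$ is a homogeneous polynomial of degree $h(w)$ in $\Sigma$. The rotation invariance of $G$ and $Z$ gives
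\[
\varphi_w(OWR;\,O\Sigma O\T)=\varphi_w(W;\Sigma)\qquad\text{for }O\in\mathrm O(p),\ R\in\mathrm O(n).
\]
So for fixed $W$, this polynomial is invariant under the group $\mathrm O(n)\times\mathrm O(p-n)$ that preserves $\Pi=WW\T$. By (F3), it is a linear combination of products of traces of words in $\Sigma$ and $\Pi$, with $h(w)$ letters $\Sigma$ in each product. Since $\mathrm O(p)$ acts transitively on frames, the same combination works for all $W$. Now put $\Sigma=Q-I/L$. As $Q$ and $\Pi$ are idempotent, each trace is a fixed combination of $p$, $N$, $n$ and the numbers $\Tr(Q\Pi)^r=\Tr(W\T QW)^r$ with $r\le h(w)$.

\emph{Step 2: a typical frame.}
Let $W'$ be a uniformly random frame independent of $G$ and $Z$. Then $G'=W'|G|$ is a standard Gaussian matrix and $Y=G'+\im Z$. Hence $\E z_w=0$. The gradient estimate and (F2), applied in the variables $(G',Z)$, give $\E|z_w|^2\le C^{|w|}$ for $|w|\le n$. Since $\varphi_w(W')=\E[z_w\mid W']$, we may use Markov's inequality and sum over the $2^l$ words of each length $l$. After enlarging $C$, with probability at least $1/2$ we have $|\varphi_w(W')|\le C^{|w|}$ for all words of length at most $n$.

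The matrix $\frac1nG'^{\intercal}QG'=\frac1n|G|(W'^{\intercal}QW')|G|$ has normalized moments $\mu_r+o(1)$ with probability $1-o(1)$. By (F1), the singular values of $G$ lie between $(1-2/\sqrt L)\sqrt p$ and $(1+2/\sqrt L)\sqrt p$ with probability $1-o(1)$. By the min-max principle, the first $2j$ normalized moments $y_r$ of $\frac pnW'^{\intercal}QW'$ are then $\mu_r+O(L^{-1/2})+o(1)$, with an implied constant independent of $L$. Fix a frame $W'$ with this property and the preceding one.

\emph{Step 3: changing the spectrum.}
Take $\varepsilon$ and $t_{\max}$ from \cref{lem:quad}(b) for $\zeta'$. Let $L\ge\max\{2,t_{\max}\}$ be so large that $|y_r-\mu_r|\le\varepsilon$ for large $n$. The lemma provides $\theta\in[\zeta',t_{\max}]^n$ with moments $y_r$. Put $\Theta=\frac np\Diag(\theta)\preceq I$. Let $W$ contain $\Theta^{1/2}$ in $n$ of its first $N$ rows, $(I-\Theta)^{1/2}$ in $n$ of the other rows, and zeros elsewhere. Then $W$ is a frame and $W\T QW=\Theta$. By Step 1, $\varphi_w(W)=\varphi_w(W')$ whenever $h(w)\le2j$.
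\end{proof}

A \emph{colored pairing} $b$ of $[2d]$ is a pairing in which each pair has a color in $\{I,\Delta\}$. Let $h(b)$ be the number of pairs of color $\Delta$. Let $e_b\in(\R^p)^{\otimes2d}$ be the tensor product of the colors, each placed on its pair. The next lemma bounds the coefficients of a combination of these tensors by its contractions.

\begin{lemma}\label{lem:coeff}
Let $\rho\ge1$ and $64d\rho^2\le N$. For vectors $c_b$ in a normed space, put $u_b=\sum_{b'}\langle e_b,e_{b'}\rangle c_{b'}$. Then
\[
\max_b\rho^{-h(b)}\norm{c_b}\le(4/N)^d\max_b\rho^{-h(b)}\norm{u_b}.
\]
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Let $b$ attain the maximum on the left. Take a pair $\{x,y\}$ of $b$, with color $D$, and let $b^-$ be $b$ without this pair. Contract $\sum_{b'}e_{b'}\otimes c_{b'}$ with $D$ at the positions $x,y$.

If $b'$ contains $\{x,y\}$ with color $D'$, this pair is replaced by the scalar $\Tr DD'$. That scalar is zero for $D'\ne D$ and at least $N/2$ for $D'=D$. Otherwise, the two pairs of $b'$ at $x$ and $y$ merge into one pair carrying a product $D'DD''$. This product is a combination of $I$ and $\Delta$ with coefficients of absolute value at most $2$.

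At most $8d$ colored pairings $b'$ of the second kind contribute to $e_{b^-}$: one chooses a pair of $b^-$, an orientation of it and two colors. Each has $h(b')\le h(b)+2$, so $\norm{c_{b'}}\le\rho^2\norm{c_b}$. The coefficient of $e_{b^-}$ in the contracted tensor therefore has norm at least
\[
(N/2-16d\rho^2)\norm{c_b}\ge(N/4)\norm{c_b}.
\]
Apply the induction hypothesis to the contracted tensor. Its contractions are the vectors $u_{b'}$ for which $b'$ contains $\{x,y\}$ with color $D$. Restoring this pair multiplies both sides by the same power of $\rho$, which proves the claim.
\end{proof}

\cref{thm:lower} follows from a bound on the Hermite coefficients of the planted distribution.

\begin{proof}[Proof of \cref{thm:lower}]
Choose $\zeta'\in(\zeta,\xi_j)$, and choose $L>4$ so large that \cref{lem:frame} applies and $(1-2/\sqrt L)^2\zeta'\ge\zeta$. Under $\mathbb P$, the rows $\iota(1),\dots,\iota(N)$ have information matrix $R\T|G|W\T QW|G|R$. By (F1),
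\begin{equation}\label{eq:planted}
\mathbb P\big(\OPT(A)\ge\zeta n\big)\ge1-e^{-n/2}.
\end{equation}

\emph{Step 1: Hermite coefficients.}
The Wick-ordered monomials $\wick{A^\gamma}$ are the Hermite polynomials. They are orthogonal under the Gaussian law, with squared norms $\gamma!$. Let $U\in\R^{m\times p}$ be the matrix of the injection $\iota$. A nonconstant Hermite polynomial of a Gaussian row has mean zero, and $OZR$ has the law of $Z$. Hence $\E_{\mathbb P}\wick{A^\gamma}=\E(UOYR)^\gamma$. This vanishes for odd $|\gamma|$, and
\[
a_d:=\sum_{|\gamma|=2d}\frac{(\E_{\mathbb P}\wick{A^\gamma})^2}{\gamma!}=\frac{\norm{\E(UOYR)^{\otimes2d}}^2}{(2d)!}.
\]
We show that $a_d\le4^{-d}$ for $1\le d\le c\,n^{\delta_j(\alpha)}$, where $c<1$ is small. This range is empty if $\delta_j(\alpha)=0$, so assume $\delta_j(\alpha)>0$. Put $\rho=(n/\sqrt d)^{1/k}\ge1$. In the stated range, the two quantities
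\begin{equation}\label{eq:small}
\frac{\rho^2d}n=\Big(\frac{d^{k-1}}{n^{k-2}}\Big)^{1/k},\qquad\rho^2\sqrt{\frac dm}=\Big(\frac{d^{k-2}n^4}{m^k}\Big)^{1/(2k)}
\end{equation}
can be made as small as we wish by the choice of $c$. The constants $C$ below do not depend on $c$ or $d$.

\emph{Step 2: averaging over the rotations.}
View $\mathcal T=\E(OYR)^{\otimes2d}$ as an element of $(\R^p)^{\otimes2d}\otimes(\R^n)^{\otimes2d}$. It is real because $Z$ and $-Z$ have the same law. It is invariant under $\mathrm O(N)\times\mathrm O(p-N)$ and $\mathrm O(n)$, and $I,\Delta$ span the same space as $Q,I-Q$. So (F3) gives $\mathcal T=\sum_be_b\otimes c_b$, with each $c_b$ in the span of the $g_\sigma$. Define $u_b$ as in \cref{lem:coeff}. By invariance,
\[
\langle u_b,g_\sigma\rangle=\E\langle Y^{\otimes2d},e_b\otimes g_\sigma\rangle=n^d\,\E\prod_wz_w .
\]
The product has one word $w$ for each loop of $b\cup\sigma$, and $\sum|w|=d$, $\sum h(w)=h(b)$.

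Each word satisfies $\norm{z_w}_{L^{2d/|w|}}\le C^{|w|}\sqrt d\,\rho^{h(w)}$. If $h(w)\ge k$, this follows from the first bound in \eqref{eq:z} and $n=\sqrt d\rho^k$. If $h(w)<k$, it follows from the second bound and \cref{lem:frame}. H\"older's inequality now gives
\[
|\langle u_b,g_\sigma\rangle|\le(Cn)^d\,d^{\ell(b,\sigma)/2}\rho^{h(b)}.
\]

For each $\sigma$, there are $n(n-1)\cdots(n-d+1)\geq(n/2)^d$ coordinates at which $g_\sigma$ is one and all other $g_{\sigma'}$ vanish, namely those where the $d$ pairs take distinct values. Hence the Gram matrix of the $g_\sigma$ is $\succeq(n/2)^dI$. With (F4), this yields
\[
\norm{u_b}^2\le(2/n)^d\sum_\sigma\langle u_b,g_\sigma\rangle^2\le(Cnd)^d\rho^{2h(b)}.
\]
\cref{lem:coeff} applies by \eqref{eq:small} and gives
\begin{equation}\label{eq:cb}
\norm{c_b}\le(Cd/n)^{d/2}\rho^{h(b)}.
\end{equation}

\emph{Step 3: averaging over the positions.}
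Put $\bar e_b=\E\,U^{\otimes2d}e_b$, and let $(\iota',U')$ be an independent copy of $(\iota,U)$. Then $\langle\bar e_b,\bar e_{b'}\rangle$ is the expectation of a product of traces, one for each loop of $b\cup b'$. Each is the trace of an alternating product of diagonal matrices $UDU\T$ and $U'D'U'^{\intercal}$, where $D,D'$ run through the colors on the loop.

Let $\omega=1+n/\sqrt{md}$. Suppose that $y\in[-1,1]^m$ has at most $p$ nonzero entries and that $s\le p$. Convex functions of a sum have no larger expectation under sampling without replacement than with replacement \cite[Theorem 4]{Hoe}. Bernstein's inequality therefore gives
\begin{equation}\label{eq:bern}
\Big\lVert\sum_{l=1}^sy_{\iota(l)}-\frac sm\sum_{i=1}^my_i\Big\rVert_{L^d}\le C\big(\sqrt{dp^2/m}+d\big)\le Cd\omega .
\end{equation}
Every loop trace is at most $|\iota([p])\cap\iota'([p])|$ in absolute value. By \eqref{eq:bern}, its $L^d$ norm is at most $p^2/m+Cd\omega\le Cd\omega^2$.

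A loop with only two pairs, one of which has color $\Delta$, satisfies a better bound. By symmetry, assume that this pair belongs to $b$. Let $y$ be the diagonal of $U'D'U'^{\intercal}$. The trace equals
\[
\sum_{l\le N}y_{\iota(l)}-\frac1L\sum_{l\le p}y_{\iota(l)}.
\]
Given $\iota'$, the means of the two terms cancel because $p=LN$. So the $L^d$ norm is at most $Cd\omega$.

Give weight $\omega$ to each pair of color $I$ and weight $\sqrt\omega$ to each pair of color $\Delta$. In all cases, the $L^d$ norm of a loop trace is at most $Cd$ times the product of the weights of its pairs. There are at most $d$ loops, so H\"older's inequality gives
\begin{equation}\label{eq:ebar}
|\langle\bar e_b,\bar e_{b'}\rangle|\le C^d\,d^{\ell(b,b')}\,\omega^{2d-h(b)/2-h(b')/2}.
\end{equation}

\emph{Step 4: summation.}
We have $(2d)!\,a_d\le\sum_{b,b'}|\langle\bar e_b,\bar e_{b'}\rangle|\,\norm{c_b}\,\norm{c_{b'}}$. Insert \eqref{eq:cb} and \eqref{eq:ebar}. The sum over the colors gives $(\omega+\rho\sqrt\omega)^{2d}$. By (F4), the sum of $d^{\ell(b,b')}$ over the two underlying pairings is at most $(2d-1)!!\,(3d)^d\le C^d(2d)!$. Thus
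\[
a_d\le\Big(C\,\frac dn\,(\omega^2+\rho^2\omega)\Big)^d\le\Big(C\Big[\frac dn+\frac nm+\frac{\rho^2d}n+\rho^2\sqrt{\frac dm}\,\Big]\Big)^d .
\]
The first two terms in the bracket are $o(1)$, and the last two are those in \eqref{eq:small}. Hence $a_d\le4^{-d}$ for small $c$ and large $n$.

\emph{Step 5: conclusion.}
Expand a polynomial $g$ of degree at most $2c\,n^{\delta_j(\alpha)}$ in the Hermite basis. Cauchy--Schwarz gives $|\E_{\mathbb P}g|\le\sqrt{4/3}\,\norm g_{L^2}$, where the norm refers to the Gaussian law. For $g=f^2$, this and (F2) yield $\E_{\mathbb P}f^2\le2\cdot3^{\deg f}\norm f_{L^2}^2$. Using \eqref{eq:planted} and $\deg f=o(n)$, we obtain
\[
1-e^{-n/2}\le\E_{\mathbb P}f+e^{-n/4}(\E_{\mathbb P}f^2)^{1/2}\le\big(\sqrt{4/3}+o(1)\big)\norm f_{L^2}.
\]
Therefore $\E f^2\ge3/4-o(1)$.
\end{proof}

\subsection*{Consequences}

\cref{cor:stairs} combines the two theorems and identifies the two ends of the staircase.

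\begin{proof}[Proof of \cref{cor:stairs}]
By (F1), the following hold with probability $1-o(1)$. The fractional point $x_i=N/m$ has value $(1-o(1))N$. Every fractional point has $\lambda_{\min}(M(\vx))\le\frac1n\Tr M(\vx)\le\frac Nn\max_i\norm{\va_i}^2=(1+o(1))N$. A fixed design has value at least $(\xi_\infty-o(1))n$. The matching upper bound on $\OPT(A)$ follows from \cref{thm:upper}, since $\xi_j\to\xi_\infty$.

The degree bounds are \cref{thm:upper,thm:lower}. For $\zeta=\xi_\infty+\varepsilon$, \cref{lem:quad} lets us apply each theorem with some $j=\Theta(\varepsilon^{-1/2})$. For small $\varepsilon$ we have $\alpha\ge1+1/(2j)$, so that $\delta_j(\alpha)=1-1/(2j)$.
\end{proof}

\cref{cor:DA} only requires a version of \cref{lem:quad} for the other two criteria.

\begin{proof}[Proof of \cref{cor:DA}]
Let $g(t)=\log t$ or $g(t)=-1/t$, and let $\Phi$ be the corresponding criterion, which is an increasing function of $\int g\,d\nu$. Let $u$ be the polynomial of degree at most $2j-1$ that agrees with $g$ to first order at the zeros of $P_j$. Since $g^{(2j)}<0$, the remainder formula for Hermite interpolation gives $g\le u$ on $(0,\infty)$, with equality only at those zeros. Moreover,
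\[
\int u\,d\nu_\infty=\int u\,d\nu_j=\int g\,d\nu_j .
\]
So a measure $\nu$ with moments $\mu_r+o(1)$ for $r\le2j-1$ has $\Phi(\nu)\le\Phi(\nu_j)+o(1)$. This replaces \cref{lem:quad}(a). Since $\nu_{j+1}$ has an atom outside the zeros of $P_j$, it also shows that $\Phi(\nu_{j+1})<\Phi(\nu_j)$.

In the proof of \cref{lem:quad}(b), the measures $\nu^{(s)}$ have mean $\beta$ and supports bounded away from zero. Their weak convergence therefore implies $\Phi(\nu^{(s)})\to\Phi(\nu_j)$. Given $\zeta'<\Phi(\nu_j)$, run that proof on the interval $[\xi_j/2,t_{\max}]$, with $s$ so large that $\Phi(\nu^{(s)})>\zeta'$. Replace the measure $\nu$ there by $(1-\vartheta)\nu^{(s)}+\vartheta\nu$ with a small $\vartheta>0$. For small $\varepsilon$, the empirical measure of the resulting $\theta_i$ has $\Phi\ge\zeta'$.

With probability at least $1-e^{-n/2}$, the ordered eigenvalues of the planted design are at least $(1-2/\sqrt L)^2n$ times the ordered $\theta_i$. Both criteria are monotone and homogeneous, so \eqref{eq:planted} holds. No other step depends on the criterion.
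\end{proof}

\end{document}
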